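\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Xf}{\mathfrak{X}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\dn}{^{\downarrow}}
\DeclareMathOperator{\avar}{AVaR}
\DeclareMathOperator{\essup}{ess\,sup}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Convex Minorants and Subgradients of Risk-Convex Operators
with Application to Stochastic Dominance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We call an operator with values in $\Lc_1$ risk-convex if its Average
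Value-at-Risk is convex in the decision at every level. This property makes
second-order stochastic dominance constraints convex, but it is weaker than
almost sure convexity. We determine exactly how much weaker it is. Every
nonnegative risk-convex operator has a convex minorant in the dominance order
which retains the fraction
$\min_{n\ge1}\big(1+n(\alpha/\beta)^{1/n}\big)/(n+1)$ of its risk at all levels
in $[\alpha,\beta]$. This constant is optimal, even for scalar decisions. We
further characterize the values that an affine minorant can be guaranteed to
take at a given point; this replaces the theorem on the existence of
subgradients, which fails in the dominance order. Finally, the spectrum of a
positive semidefinite matrix turns out to be asymptotically a worst case,
although it has subgradients everywhere.
\end{abstract}

\section*{Introduction}

Risk-averse optimization models usually owe their convexity to a cost that is
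convex in the decision in almost every scenario. Law-invariant risk measures and
stochastic orders, however, depend only on the distribution of the cost, and for
them a weaker assumption suffices. In this paper, we ask whether the weaker
assumption describes essentially more models.

A typical model is the problem
\begin{equation}\label{problem}
\begin{aligned}
\min\;&\varphi(x),\\
&\avar_t\big(F(x)\big)\le \avar_t(Y),\quad \forall\,t\in J,\\
&x\in\Yc.
\end{aligned}
\end{equation}
The function $\varphi$ is convex, $\Yc$ is a convex set in a Banach space $\Xf$,
the operator $F:\Yc\to\Lc_1$ gives the random cost of a decision, and $Y$ is a
benchmark cost. The Average Value-at-Risk $\avar_t$ is the mean of the worst
fraction $t$ of outcomes, and $J\subseteq(0,1]$ is a set of levels, usually an
interval $[\alpha,\beta]$. Up to a change of sign, the constraint is the inverse
second-order dominance constraint of \cite{DR03,DR06}. Dentcheva and
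Ruszczy\'nski \cite{DR25} obtain optimality conditions for \eqref{problem} when
$F$ is a \emph{convex operator}, that is,
\[
F(\lambda x+(1-\lambda)y)\le\lambda F(x)+(1-\lambda)F(y)\quad\text{a.s.},
\qquad x,y\in\Yc,\ \lambda\in[0,1].
\]
Their conditions involve subgradients of $F$, which exist by a theorem of
Valadier \cite{Val}.

Problem \eqref{problem} is already convex if all the functions
$x\mapsto\avar_t(F(x))$ are convex. We call such operators \emph{risk-convex}.
Two examples which are not convex operators are the loss retained under
stop-loss insurance, as a function of the premium, and a randomly chosen
eigenvalue of a symmetric matrix. Can a risk-convex operator be replaced by a
convex one, possibly on another probability space, with the same or comparable
risk? Does it have subgradients, if the almost sure order is replaced by
dominance?

Since we compare risks by their ratios, we consider nonnegative costs. The answer
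to the first question is then given by the number
\begin{equation}\label{gamma}
\gamma(J)=\inf\bigg\{\frac1m\Big(1+\sum_{k=2}^m\frac{t_{k-1}}{t_k}\Big):\
m\ge1,\ \ t_1<\dots<t_m\ \text{in }J\bigg\}.
\end{equation}
For every risk-convex $F\ge0$, we construct a convex operator $G$ such that
\[
\gamma(J)\avar_t(F(x))\le\avar_t(G(x))\le\avar_t(F(x)),\qquad x\in\Yc,\ t\in J,
\]
and we prove that no larger constant is possible (Theorem~\ref{t:main}). For
instance, $\gamma([0.01,1])=2/5$ and $\gamma((0,1])=0$. For $N$ equally likely
scenarios and all levels, the best constant is asymptotic to $\ln\ln N/\ln N$.

The answer to the second question is negative, but an exact substitute exists
(Theorem~\ref{t:support}). Suppose we know only that $F(x)$ is distributed as
$Z$. An affine minorant of $F$ with the value $V$ at $x$ is guaranteed to exist
if and only if
\begin{equation}\label{criterion}
\Eb\bigg[\sup_{\eta\ge0}\frac{(V-\eta)_+}{\Eb[(Z-\eta)_+]}\bigg]\le1.
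\end{equation}
Ordinary dominance between $V$ and $Z$ is the same inequality with the supremum
outside the expectation. The lack of subgradients is not the only obstacle to
convex approximation. The eigenvalue operator has subgradients everywhere, and
yet its best constant on an interval $J$ tends to $\gamma(J)$ as the size of the
matrices grows (Theorem~\ref{t:eigen}).

Convexity of parametric families of distributions has a long history. Notions
based on expected utilities and on couplings were introduced in \cite{SS88}, and
the families generated by a random convex function were studied in \cite{SY91}.
The convexity of the spectrum with respect to majorization goes back to Ky Fan;
see \cite{MOA,Lew}. Chain rules for compositions whose inner mapping is not
componentwise convex are developed in \cite{Vie} and the references therein; they
use subgradients of scalarizations of that mapping. We are not aware of an
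earlier determination of the gap between risk-convexity and almost sure
convexity.

Several of our tools have precedents. The Average Value-at-Risk at a uniformly
distributed level is the Hardy--Littlewood transform; see \cite{DG,RR}. For $N$
scenarios it yields the constant $1/(1+\ln N)$. Our construction uses a different
distribution of the level. The supremum in \eqref{criterion} is essentially the
reciprocal of the buffered probability of exceedance \cite{MU}. The closest
relative of Theorem~\ref{t:support} is in interpolation theory, where orbits of
weighted $\ell_\infty$ couples in $(\Lc_1,\Lc_\infty)$ are identified, up to
equivalent norms, with Orlicz spaces \cite{Ovc,Jan}. Our statement is an exact,
one-sided, affine counterpart, in which a one-dimensional domain is already
extremal.

Section~\ref{s:risk-convex} contains the definitions and the stop-loss example,
and Section~\ref{s:random} constructs the convex minorants. The two questions are
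answered in Sections~\ref{s:approx} and~\ref{s:sub}. Section~\ref{s:eigen} treats
eigenvalues, and Section~\ref{s:appl} returns to problem \eqref{problem}.

Throughout, $\Lc_1$ is the space of integrable random variables on a probability
space which may differ from one operator to another. The sign $\le$ between
random variables refers to the almost sure order.

\section{Risk-Convex Operators}\label{s:risk-convex}

For $Z\in\Lc_1$, let $Z\dn$ be the nonincreasing function on $(0,1)$ with the
same distribution as $Z$. We write
\[
K_Z(t)=\int_0^tZ\dn(u)\,\D u=t\avar_t(Z),\qquad \pi_Z(\eta)=\Eb[(Z-\eta)_+].
\]
Thus $-K_Z$ is the absolute Lorenz function of the gain $-Z$. We use the
following standard identities \cite{OR,RU}, for $t\in(0,1]$ and $\eta\in\Rb$:
\begin{align}
K_Z(t)&=\inf_{\eta\in\Rb}\{t\eta+\pi_Z(\eta)\}
=\max\big\{\Eb[\xi Z]:0\le\xi\le1,\ \Eb[\xi]=t\big\},\label{K-formula}\\
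\pi_Z(\eta)&=\max_{0\le t\le1}\{K_Z(t)-t\eta\}.\label{pi-formula}
\end{align}
The maximizer $\xi$ in \eqref{K-formula} can be taken to be a function of $Z$. If
$Z\ge0$, the infimum can be restricted to $\eta\ge0$.

\begin{definition}
For a nonempty set $J\subseteq(0,1]$, we write $V\preceq_JZ$ if
$K_V(t)\le K_Z(t)$ for all $t\in J$. When $J=(0,1]$, we write $V\preceq Z$.
\end{definition}

The relation $V\preceq Z$ says that $-V$ dominates $-Z$ in the second order. By
\eqref{K-formula}--\eqref{pi-formula}, it is equivalent to $\pi_V\le\pi_Z$. In
particular, it implies that $\Eb[V_+]\le\Eb[Z_+]$ and $V\le\essup Z$. If $Z\ge0$,
it suffices to compare $\pi_V(\eta)$ and $\pi_Z(\eta)$ for $\eta\ge0$, because
for $\eta<0$ we have $\pi_V(\eta)\le\pi_V(0)-\eta$ and
$\pi_Z(\eta)=\pi_Z(0)-\eta$. In that case, $V\preceq Z$ is equivalent to
$V_+\preceq Z$.

\begin{definition}
An operator $F:\Yc\to\Lc_1$ is \emph{risk-convex} if $x\mapsto K_{F(x)}(t)$ is
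convex for every $t\in(0,1]$. An operator $G:\Yc\to\Lc_1$ is a \emph{minorant} of
$F$ if $G(x)\preceq F(x)$ for all $x\in\Yc$.
\end{definition}

Convex operators are risk-convex by \eqref{K-formula}. If $F$ is risk-convex,
then $\varrho\circ F$ is convex for every supremum $\varrho$ of mixtures of the
functionals $\avar_t$. This is the form of law-invariant coherent risk measures
found in \cite{Kus}.

Our basic example is the insurance contract studied by Arrow \cite{Arr}. Let
$Z\ge0$ be a nonzero loss, not necessarily integrable. The function
$\eta\mapsto\Eb[\min(Z,\eta)]$ is a continuous increasing bijection of
$[0,\essup Z)$ onto $[0,\Eb[Z])$. Denote its inverse by $\eta(\cdot)$. The
\emph{stop-loss operator} of $Z$ is
\[
R(x)=\min\big(Z,\eta(x)\big),\qquad 0\le x<\Eb[Z].
\]
If $Z$ is integrable, $R(x)$ is the loss retained when the net premium is
$\Eb[Z]-x$. In that case we also need a version defined on the whole line. Fix
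$\bar\eta\in[0,\essup Z)$, put $\bar x=\Eb[\min(Z,\bar\eta)]$ and
$D=(Z-\bar\eta)_+/\pi_Z(\bar\eta)$, and define
\begin{equation}\label{Rbar}
\bar R(x)=\begin{cases}
0,&x\le0,\\
R(x),&0\le x\le\bar x,\\
R(\bar x)+(x-\bar x)D,&x\ge\bar x.
\end{cases}
\end{equation}
Observe that $\bar R(\Eb[Z])=Z$.

\begin{lemma}\label{l:stop}
The operators $R$ and $\bar R$ are nonnegative, Lipschitz continuous, and
risk-convex. Their expected value at $x$ is $x_+$.
\end{lemma}
\begin{proof}
The sign and the expected values follow from the definitions. Both operators are
nondecreasing in $x$, and so they are Lipschitz in $\Lc_1$ with constant $1$. Fix
$t$. We have
\[
K_{R(x)}(t)=\int_0^{\eta(x)}\min\big(t,P(Z>y)\big)\,\D y,\qquad
x=\int_0^{\eta(x)}P(Z>y)\,\D y.
\]
Hence the right derivative of $x\mapsto K_{R(x)}(t)$ equals
$\min\big(1,t/P(Z>\eta(x))\big)$. It is nonnegative and nondecreasing, and $R$ is
risk-convex.

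Both $R(\bar x)$ and $D$ are nondecreasing functions of $Z$. Therefore
$K_{\bar R(x)}(t)$ is affine for $x\ge\bar x$, with slope $K_D(t)$. The function
$K_D$ is concave, vanishes at $0$, and equals $1$ on $[P(Z>\bar\eta),1]$. Thus
$K_D(t)\ge\min\big(1,t/P(Z>\bar\eta)\big)$, and the slope does not decrease at
$\bar x$.
\end{proof}

\section{Average Value-at-Risk at a Random Level}\label{s:random}

For an integrable $Z\ge0$ and a number $w\ge0$, let
\begin{equation}\label{psi}
\psi(Z,w)=\inf_{\eta\ge0}\{\eta+w\,\pi_Z(\eta)\}
=\begin{cases}w\,\Eb[Z],&w\le1,\\ \avar_{1/w}(Z),&w\ge1.\end{cases}
\end{equation}
The second case is \eqref{K-formula}. In the first case, the expression in braces
is nondecreasing in $\eta$.

\begin{definition}
A \emph{weight} is a random variable $W\ge0$ with $\Eb[W]\le1$. For a weight $W$
and a nonnegative operator $F:\Yc\to\Lc_1$, we define, on the probability space
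of $W$,
\[
[F_W(x)](\omega)=\psi\big(F(x),W(\omega)\big).
\]
\end{definition}

\begin{lemma}\label{l:FW}
Suppose $F:\Yc\to\Lc_1$ is nonnegative and risk-convex, and $W$ is a weight. Then
$F_W$ is a convex minorant of $F$. For all $x,y\in\Yc$ and $t\in(0,1]$,
\begin{gather}
\|F_W(x)-F_W(y)\|_1\le\|F(x)-F(y)\|_1,\label{FW-lip}\\
K_{F_W(x)}(t)\ge K_{F(x)}(t)\int_0^t\min\big(W\dn(u),1/t\big)\,\D u.
\label{FW-lower}
\end{gather}
\end{lemma}
\begin{proof}
The right-hand side of \eqref{psi} shows that $x\mapsto[F_W(x)](\omega)$ is
convex for every $\omega$. Let $Z=F(x)$. For each $\eta\ge0$, we have
$(F_W(x)-\eta)_+\le W\pi_Z(\eta)$. Taking expectations, we see that $F_W(x)$ is
integrable and $F_W(x)\preceq Z$. Inequality \eqref{FW-lip} follows from
$|\pi_Z-\pi_{Z'}|\le\|Z-Z'\|_1$. Finally, for $\eta\ge0$,
\[
\eta+w\,\pi_Z(\eta)\ge\min(w,1/t)\big(t\eta+\pi_Z(\eta)\big)
\ge\min(w,1/t)\,K_Z(t).
\]
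Thus $F_W(x)\ge K_Z(t)\min(W,1/t)$, which gives \eqref{FW-lower}.
\end{proof}

The integral in \eqref{FW-lower} is the overlap of $W\dn$ with the uniform
density on $(0,t)$. We need one weight whose overlap is large for all $t\in J$,
and we obtain it from a longest path problem. In every chain of levels
$t_1<\dots<t_m$ below, we set $t_0=0$. We also write
$J_N=\{1/N,2/N,\dots,1\}$.

\begin{lemma}\label{l:weight}
For every nonempty $J\subseteq(0,1]$, there is a bounded nonincreasing weight $W$
on $(0,1)$ such that
\[
\int_0^t\min\big(W(u),1/t\big)\,\D u\ge\gamma(J),\qquad\forall\,t\in J.
\]
For $J=J_N$, it can be chosen constant on each interval $((i-1)/N,i/N)$.
\end{lemma}
\begin{proof}
Write $\gamma=\gamma(J)$ and $\alpha=\inf J$. If $\alpha=0$, then $J$ contains
arbitrarily long chains with arbitrarily small ratios. Hence $\gamma=0$, and we
take $W=0$.

Suppose $\alpha>0$. Put $v(0)=0$, and for $t\in J$ define
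\[
v(t)=\sup\Big\{\sum_{k=1}^m\Big(\gamma-\frac{t_{k-1}}{t_k}\Big):\
m\ge1,\ \ t_1<\dots<t_m=t\ \text{in }J\Big\}.
\]
The chain with $m=1$ gives $v(t)\ge\gamma$, and \eqref{gamma} gives $v(t)\le1$.
For $\eta\ge0$, let
\[
p(\eta)=\sup_{s\in J\cup\{0\}}\{v(s)-\eta s\}.
\]
We claim that
\begin{equation}\label{bellman}
v(t)\ge\gamma+p(1/t),\qquad t\in J.
\end{equation}
Indeed, for $s<t$ the inequality $v(t)\ge\gamma+v(s)-s/t$ follows by appending
$t$ to the chains ending at $s$. For $s\ge t$ it holds because $v(s)-s/t\le0$.

Now set $L(t)=\inf_{\eta\ge0}\{t\eta+p(\eta)\}$ for $t\ge0$. This is the least
nondecreasing concave majorant of $v$. Since $p\ge0$, $p(0)\le1$, and
$p(1/\alpha)=0$, we have $0\le L(t)\le\min(1,t/\alpha)$. The right derivative $W$
of $L$ on $(0,1)$ is therefore a bounded nonincreasing weight, and $K_W=L$ on
$[0,1]$. By \eqref{pi-formula}, $\pi_W(\eta)\le p(\eta)$ for $\eta\ge0$. Using
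\eqref{bellman}, for $t\in J$ we obtain
\[
\int_0^t\min(W,1/t)\,\D u=L(t)-\int_0^t(W-1/t)_+\,\D u
\ge v(t)-p(1/t)\ge\gamma.
\]
If $J=J_N$, the majorant $L$ is affine between consecutive points of
$J\cup\{0\}$.
\end{proof}

\section{Approximation by a Convex Operator}\label{s:approx}

We now show that no convex operator improves on this construction in the worst
case. The reason is that an almost sure inequality orders the increments of the
functions $K$, while dominance orders only their values.

\begin{lemma}\label{l:chain}
Let $0<t_1<\dots<t_m\le1$. Suppose $U_1,\dots,U_m,U\in\Lc_1$ satisfy
$K_U(t_m)\le1$, and $U_k\le U$ and $K_{U_k}(t_{k-1})\le t_{k-1}/t_k$ for all $k$.
Then
\[
\sum_{k=1}^mK_{U_k}(t_k)\le1+\sum_{k=2}^m\frac{t_{k-1}}{t_k}.
\]
\end{lemma}
\begin{proof}
Since $U_k\dn\le U\dn$, we have
$K_{U_k}(t_k)\le t_{k-1}/t_k+\int_{t_{k-1}}^{t_k}U\dn(u)\,\D u$. The integrals
add up to $K_U(t_m)$.
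\end{proof}

By a Pareto loss of index $r>0$ we mean a variable $Z$ with $P(Z>y)=y^{-r}$ for
$y\ge1$.

\begin{theorem}\label{t:main}
Let $J\subseteq(0,1]$ be nonempty.
\begin{itemize}
\item[\textup{(a)}] Let $W$ be the weight of Lemma~\textup{\ref{l:weight}}. For
every nonnegative risk-convex $F:\Yc\to\Lc_1$, the convex operator $F_W$
satisfies
\[
\gamma(J)F(x)\preceq_JF_W(x)\preceq F(x),\qquad\forall\,x\in\Yc.
\]
\item[\textup{(b)}] Let $R:[0,\infty)\to\Lc_1$ be the stop-loss operator of a
Pareto loss of index $r\in(0,1)$. If $c\ge0$ and a convex operator $G$ satisfy
\[
cR(x)\preceq_JG(x)\preceq_JR(x),\qquad\forall\,x\ge0,
\]
then $c\le\gamma(J)/(1-r)$.
\end{itemize}
Consequently, $\gamma(J)$ is the largest constant that convex operators can
guarantee.
\end{theorem}
\begin{proof}
Statement (a) follows from Lemmas~\ref{l:FW} and~\ref{l:weight}.

In (b), evidently $c\le1$, which settles the case when $J$ is a single point.
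Otherwise, since $R(0)=0$, the concave function $K_{G(0)}$ vanishes at $0$ and at
two points of $J$. It therefore vanishes near $0$, and so $G(0)\le0$. The
convexity of $G$ now implies that $G(x)/x$ is nondecreasing for $x>0$.

Take a chain $t_1<\dots<t_m$ in $J$. Put $\eta_k=t_k^{-1/r}$ and
$x_k=\Eb[\min(Z,\eta_k)]$, so that $x_1>\dots>x_m$. We have
\[
t_k\eta_k\le x_k\le\int_0^{\eta_k}y^{-r}\,\D y=\frac{t_k\eta_k}{1-r}.
\]
The largest value of $R(x_k)$ is $\eta_k$, and it has probability $t_k$. Hence
\[
R(x_k)\le x_k/t_k,\qquad K_{R(x_k)}(t_k)=t_k\eta_k\ge(1-r)x_k.
\]
Let $U_k=G(x_k)/x_k$ and $U=U_1$. Then $U_k\le U$. The relation
$G(x_k)\preceq_JR(x_k)$ gives $K_{U_k}(t_{k-1})\le t_{k-1}/t_k$ and
$K_U(t_m)\le\Eb[R(x_1)]/x_1=1$. The relation $cR(x_k)\preceq_JG(x_k)$ gives
$K_{U_k}(t_k)\ge c(1-r)$. By Lemma~\ref{l:chain},
\[
mc(1-r)\le1+\sum_{k=2}^m\frac{t_{k-1}}{t_k}.
\]
Taking the infimum over chains proves (b). The last assertion follows by letting
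$r\downarrow0$.
\end{proof}

Since $\gamma((0,1])=0$, each operator in (b) is a Lipschitz risk-convex operator
of one variable which is not comparable at all levels, within any constant
factor, to a convex operator. Next, we evaluate the constant in the two cases of
practical interest.

\begin{theorem}\label{t:values}\leavevmode
\begin{itemize}
\item[\textup{(a)}] For $0<\alpha\le\beta\le1$,
\begin{equation}\label{interval}
\gamma([\alpha,\beta])=\min_{n=1,2,\dots}\frac{1+n(\alpha/\beta)^{1/n}}{n+1}.
\end{equation}
If $\ell=\ln(\beta/\alpha)>1$, then
\begin{equation}\label{bounds}
\frac{\ell}{1+\ln\ell}\le\frac1{\gamma([\alpha,\beta])}
\le\frac{\ell}{1+\ln\ell}+1.
\end{equation}
\item[\textup{(b)}] For every nonnegative risk-convex operator $F$ on $N$ equally
likely scenarios, there is a convex operator $G$ on the same scenarios with
$\gamma(J_N)F(x)\preceq G(x)\preceq F(x)$ for all $x$. The constant is optimal,
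and $\gamma(J_N)\sim\ln\ln N/\ln N$ as $N\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The $n$ ratios of a chain of length $n+1$ have product at least
$\alpha/\beta$. Their sum is thus at least $n(\alpha/\beta)^{1/n}$, with equality
for the geometric progression from $\alpha$ to $\beta$. The quotients $a_n$ in
\eqref{interval} are at most $1$ and tend to $1$, so their minimum is attained.
This proves \eqref{interval}.

Put $q=(1+\ln\ell)/\ell$. For $n=\lfloor\ell/\ln\ell\rfloor$, we have
$a_n\le1/(n+1)+e^{-\ell/n}\le q$. On the other hand, the tangent to $e^{-y}$ at
$y=\ln\ell$ gives $ne^{-\ell/n}\ge nq-1$ for every $n$. Hence
$(n+1)a_n\ge\max(1,nq)$, and so $a_n(1+1/q)\ge1$. These two estimates give
\eqref{bounds}.

(b) For $J=J_N$, the weight of Lemma~\ref{l:weight} can be defined on the $N$
scenarios. Take $G=F_W$. For variables on these scenarios, the functions $K$ are
affine between the points $i/N$, and so $\preceq_{J_N}$ coincides with $\preceq$.

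To prove optimality, replace $R(x)$ in Theorem~\ref{t:main}(b) by the $N$
averages of $R(x)\dn$ over the intervals $((i-1)/N,i/N)$. This replaces
$K_{R(x)}$ by its linear interpolation, and thus preserves both risk-convexity
and the values on $J_N$.

Finally, let $b=\lceil\ln N\rceil$, where $N\ge3$. The chain $t_k=b^{k-1}/N$ of
length $1+\lfloor\ln N/\ln b\rfloor$ gives $\gamma(J_N)\le(1+\ln b)/\ln N$. The
matching lower bound follows from $\gamma(J_N)\ge\gamma([1/N,1])$ and
\eqref{bounds}.
\end{proof}

\section{Subgradients in the Dominance Order}\label{s:sub}

We recall the result of \cite[Thm.~6]{Val}; see also \cite[Thm.~1.1]{DR25}.

\begin{theorem}\label{t:valadier}
If $G:\Xf\to\Lc_1$ is a convex operator which is continuous at $x$, then there is
a continuous linear operator $S:\Xf\to\Lc_1$ with $G(x)+Sh\le G(x+h)$ for all
$h\in\Xf$.
\end{theorem}

The corresponding notion for the dominance order is the following.

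\begin{definition}
A variable $V\in\Lc_1$ is a \emph{support value} of $F:\Xf\to\Lc_1$ at $x$ if,
for some continuous linear operator $S:\Xf\to\Lc_1$,
\[
V+Sh\preceq F(x+h),\qquad\forall\,h\in\Xf.
\]
If $V$ has the distribution of $F(x)$, we call $S$ a \emph{dominance
subgradient}.
\end{definition}

The stop-loss example restricts support values severely.

\begin{lemma}\label{l:support}
Suppose $V$ is a support value of the operator \eqref{Rbar} at the point
$\Eb[Z]$. Then there is a weight $W$ such that, almost surely,
\begin{equation}\label{V-bound}
V\le\eta+W\pi_Z(\eta),\qquad\forall\,\eta\in[0,\bar\eta].
\end{equation}
\end{lemma}
\begin{proof}
Here $S$ is an element of $\Lc_1$. For $h>0$, Lemma~\ref{l:stop} gives
$\Eb[(V+hS)_+]\le\Eb[Z]+h$. Dividing by $h$ and letting $h\to\infty$, we see that
$W=S_+$ is a weight. For $\eta\in[0,\bar\eta]$ and $h=-\pi_Z(\eta)$, we have
$\bar R(\Eb[Z]+h)=\min(Z,\eta)\le\eta$. Consequently, $V-\pi_Z(\eta)S\le\eta$. By
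the continuity of $\pi_Z$, one exceptional null set serves for all $\eta$.
\end{proof}

It turns out that these are the only restrictions. For an integrable $Z\ge0$,
define
\[
\Phi_Z(v)=\sup_{\eta\ge0}\frac{(v-\eta)_+}{\pi_Z(\eta)},\qquad v\in\Rb,
\]
with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

\begin{theorem}\label{t:support}
For integrable variables $Z\ge0$ and $V$, the following are equivalent.
\begin{itemize}
\item[\textup{(a)}] Whenever $\Xf$ is a Banach space, $F:\Xf\to\Lc_1$ is
nonnegative, risk-convex, and continuous at $x$, and $F(x)$ is distributed as
$Z$, the variable $V$ is a support value of $F$ at $x$.
\item[\textup{(b)}] Statement \textup{(a)} holds for Lipschitz operators on
$\Xf=\Rb$.
\item[\textup{(c)}] $\Eb[\Phi_Z(V)]\le1$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly, (a) implies (b). Assume (b). If $Z=0$, the choice $F\equiv0$ gives
$V\le0$, and (c) holds. Otherwise, Lemmas~\ref{l:stop} and~\ref{l:support} give,
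for every $\bar\eta\in[0,\essup Z)$,
\[
\Eb\Big[\sup_{0\le\eta\le\bar\eta}\frac{(V-\eta)_+}{\pi_Z(\eta)}\Big]\le1.
\]
Since $V\preceq Z$, we have $V\le\essup Z$, and the values $\eta\ge\essup Z$ do
not contribute to $\Phi_Z(V)$. Monotone convergence as
$\bar\eta\uparrow\essup Z$ proves (c).

Assume (c). Then $W=\Phi_Z(V)$ is a weight, and $V\le\eta+W\pi_Z(\eta)$ for all
$\eta\ge0$. By \eqref{psi}, this means that $V\le F_W(x)$. By Lemma~\ref{l:FW},
the operator $F_W$ is convex and continuous at $x$. Theorem~\ref{t:valadier}
provides $S$ such that
\[
V+Sh\le F_W(x)+Sh\le F_W(x+h)\preceq F(x+h),\qquad\forall\,h\in\Xf.
\]
This proves (a).
\end{proof}

Let us apply the criterion to $V=cZ$ with $Z\ne0$. For $c=1$, each of the
variables $(Z-\eta)_+/\pi_Z(\eta)$, $0\le\eta<\essup Z$, has mean one. Condition
(c) then requires all of them to coincide, and hence the events $\{Z>\eta\}$ to
coincide. Thus \emph{a dominance subgradient is guaranteed if and only if $Z$
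takes only one nonzero value}.

For $0<c<1$, the answer depends on the tail of $Z$. If $Z$ is exponential with
mean one, then $\Phi_Z(v)=v$ on $[0,1]$ and $\Phi_Z(v)=e^{v-1}$ for $v\ge1$.
Therefore
\[
\Eb[\Phi_Z(cZ)]=c+\frac{c^2e^{-1/c}}{1-c},
\]
and the largest guaranteed fraction is $c=0.6767\ldots$ If $Z$ is a Pareto loss
of index $r>1$, the choice $\eta=v/2$ gives $\Phi_Z(v)\ge(r-1)(v/2)^r$ for
$v\ge2$. Since $\Eb[Z^r]=\infty$, no positive fraction is guaranteed, however
large $r$ is.

On an interval of levels, approximation at a single point is asymptotically as
hard as approximation at all points. Let $\gamma_0(J)$ be the supremum of the
numbers $c$ such that every continuous nonnegative risk-convex operator $F$ on a
Banach space has, at every point $x$, a support value $V$ with
$cF(x)\preceq_JV$.

\begin{theorem}\label{t:local}
We have $\gamma_0(J)\ge\gamma(J)$. If $J=[\alpha,\beta]$ and
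$\ell=\ln(\beta/\alpha)\to\infty$, then
$\gamma_0(J)\sim\gamma(J)\sim(\ln\ell)/\ell$.
\end{theorem}
\begin{proof}
The first assertion follows by applying Theorem~\ref{t:valadier} to the operator
$F_W$ of Theorem~\ref{t:main}(a). In view of \eqref{bounds}, it remains to bound
$\gamma_0(J)$ from above. For $\ell\ge e^2$, put
\[
M=\ln\ell,\qquad\theta=\frac M{M-1},\qquad b=\ell M,\qquad
m=1+\Big\lfloor\frac{\ell}{\ln b}\Big\rfloor.
\]
The levels $t_k=\alpha b^{k-1}$, $k=1,\dots,m$, belong to $J$. On $(0,1)$, define
\[
Z=\sum_{j=1}^m\frac{M^j}{t_j}\mathbf 1_{(0,t_j)},\qquad
\eta_k=\sum_{j=k+1}^m\frac{M^j}{t_j}.
\]
Summing geometric series, we obtain
\[
t_k\eta_k\le\frac{2M^k}{\ell},\qquad
\pi_Z(\eta_k)=\sum_{j=1}^kM^j\le\theta M^k,\qquad K_Z(t_k)\ge M^k.
\]
Consider the operator \eqref{Rbar} with $\bar\eta=\eta_1$. Suppose $V$ is its
support value at $\Eb[Z]$ and $cZ\preceq_JV$ with $c\ge0$. Take $W$ from
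Lemma~\ref{l:support} and let $w_j=\int_{t_{j-1}}^{t_j}W\dn(u)\,\D u$, so that
$\sum_jw_j\le1$. By \eqref{V-bound}, $V\dn\le\eta_j+\theta M^jW\dn$. We integrate
this inequality over $(t_{j-1},t_j)$ and sum over $j\le k$ to get
\[
cM^k\le K_V(t_k)\le\sum_{j=1}^kM^j\Big(\frac2\ell+\theta w_j\Big).
\]
Dividing by $M^k$ and summing over $k$ gives $cm\le\theta(2m/\ell+\theta)$. Hence
\[
c\le\frac{2\theta+\theta^2\ln b}{\ell}=(1+o(1))\frac{\ln\ell}{\ell}.\qedhere
\]
\end{proof}

\section{The Case of Eigenvalues}\label{s:eigen}

In the almost sure order, an operator with a subgradient at every point is
convex. We now show that nothing similar holds in the dominance order, even
approximately.

Let $\Sb^n$ be the space of real symmetric $n\times n$ matrices, and $\Sb^n_+$
the positive semidefinite cone. We denote the spectral norm by $\|\cdot\|$ and
the Frobenius norm by $\|\cdot\|_F$. Let $\Lambda(A)$ be the vector of ordered
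eigenvalues of $A$, regarded as a random variable on $n$ equally likely
scenarios.

By Ky Fan's theorem, the sum of the $k$ largest eigenvalues is convex, and so
$\Lambda$ is risk-convex. By Schur's theorem, the diagonal of a symmetric matrix
in any orthonormal basis is majorized by its spectrum; see \cite{MOA} for both
facts. If $e_1,\dots,e_n$ are orthonormal eigenvectors of $A$, ordered as the
eigenvalues, this gives
\[
\Lambda(A)+\big(e_i^\top He_i\big)_{i=1}^n\preceq\Lambda(A+H),\qquad
\forall\,H\in\Sb^n.
\]
Thus $\Lambda$ has a dominance subgradient everywhere.

Let $c_n(J)$ be the supremum of the numbers $c\ge0$ for which some convex
operator $G:\Sb^n_+\to\Lc_1$ satisfies
\begin{equation}\label{eigen-sandwich}
c\Lambda(A)\preceq_JG(A)\preceq\Lambda(A),\qquad\forall\,A\in\Sb^n_+.
\end{equation}
To use Lemma~\ref{l:chain}, we need almost sure inequalities between values of
$G$. Random projections provide them up to a small error.

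\begin{lemma}\label{l:proj}
Suppose $f:\Sb^d_+\to\Rb$ is convex and $0\le f(A)\le\|A\|$ for all $A$. Let $Q$
be the orthogonal projection onto a uniformly distributed subspace of dimension
$j$, where $1\le j\le d$. Then
\[
\Eb\Big[\Big(f(I)-f\big(\tfrac djQ\big)\Big)_+\Big]\le\sqrt{2/j}.
\]
\end{lemma}
\begin{proof}
Let $M\in\Sb^d$ be a subgradient of $f$ at $I$. If $M\ne0$, the matrix
$B=I+M/\|M\|_F$ is positive semidefinite and $\|B\|\le2$. Therefore
$\|M\|_F\le f(B)-f(I)\le2$.

Write $Q=\sum_{i\le j}q_iq_i^\top$, where $q_1,\dots,q_d$ is a uniformly
distributed orthonormal basis, and let $y_i=q_i^\top Mq_i$. The moments of the
uniform distribution on the sphere give
\[
\Eb[y_i]=\frac{\tr M}d,\qquad
\Eb[y_i^2]=\frac{(\tr M)^2+2\|M\|_F^2}{d(d+2)}.
\]
Thus $\Var(y_i)\le8/d^2$. The variables $y_1,\dots,y_d$ are exchangeable and have
a constant sum, and so their covariances are nonpositive. It follows that
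$\zeta=\frac dj\sum_{i\le j}y_i-\tr M$ has mean zero and variance at most $8/j$.
The subgradient inequality reads $f(\frac djQ)\ge f(I)+\zeta$, and
$\Eb[(-\zeta)_+]=\frac12\Eb|\zeta|\le\sqrt{2/j}$.
\end{proof}

\begin{theorem}\label{t:eigen}
If $1\le n_1<\dots<n_m\le n$ are integers with $n_k/n\in J$, then
\begin{equation}\label{eigen-bound}
c_n(J)\le\frac1m\Big(1+\sum_{k=2}^m\frac{n_{k-1}}{n_k}\Big)+\sqrt{\frac2{n_1}}.
\end{equation}
Consequently, for $0<\alpha<\beta\le1$ and $n\to\infty$,
\[
c_n([\alpha,\beta])\to\gamma([\alpha,\beta]),\qquad
c_n((0,1])\sim\frac{\ln\ln n}{\ln n}.
\]
\end{theorem}
\begin{proof}
Suppose a convex operator $G$ satisfies \eqref{eigen-sandwich}. We first pass to
a convex integrand. Replacing $G$ by $G_+$, we may assume that
$0\le G(A)\le\|A\|$. Let the closed ball of radius $2\delta$ about $A_0$ lie in
$\Sb^n_+$, and let $A\ne B$ lie in the concentric ball of radius $\delta$.
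Convexity on the segment from $A$ to $B+\delta(B-A)/\|B-A\|$ gives
\[
G(B)-G(A)\le\frac{\|A_0\|+2\delta}{\delta}\,\|B-A\|.
\]
Outside one null set, which we discard, these estimates, the bounds on $G$, and
the convexity inequality hold for all rational data. Extension by continuity
gives a jointly measurable function $g(A,\omega)$ on the positive definite
matrices. It is convex in $A$, and $g(A,\cdot)=G(A)$ a.s.\ for each such $A$. For
$A\in\Sb^n_+$, set
$g(A,\omega)=\lim_{\varepsilon\downarrow0}g(A+\varepsilon I,\omega)$. The limit
exists by convexity and boundedness. The extended function is jointly measurable
and convex in $A$, and $0\le g(A,\omega)\le\|A\|$. By bounded convergence,
$A\mapsto g(A,\cdot)$ satisfies \eqref{eigen-sandwich}.

Put $t_k=n_k/n$. Take a uniformly distributed orthonormal basis of $\Rb^n$,
independent of $\omega$, and let $\Pi_k$ be the projection onto the span of its
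first $n_k$ vectors. On the product space, define
\[
V_k=g(\Pi_k/t_k,\omega),\qquad k=1,\dots,m.
\]
For each fixed $\Pi_k$, the variable $\Lambda(\Pi_k/t_k)$ equals $1/t_k$ with
probability $t_k$, and $0$ otherwise. Hence $0\le V_k\le1/t_k$ and
$\Eb[V_k]\le1$. By \eqref{eigen-sandwich} and \eqref{K-formula}, we also have
$t_k\eta+\Eb[(V_k-\eta)_+\,|\,\Pi_k]\ge c$ for every $\eta$. Taking expectations
and minimizing over $\eta$, we obtain $K_{V_k}(t_k)\ge c$.

Conditionally on $(\Pi_k,\omega)$, the range of $\Pi_1$ is a uniformly
distributed subspace of the range of $\Pi_k$. We apply Lemma~\ref{l:proj} in the
latter space, with $d=n_k$, $j=n_1$, and $f(A)=t_k\,g(A/t_k,\omega)$. Since
$f(\Pi_k)=t_kV_k$ and $f(\frac{n_k}{n_1}\Pi_1)=t_kV_1$, we get
\[
\Eb\big[(V_k-V_1)_+\,\big|\,\Pi_k,\omega\big]\le\frac1{t_k}\sqrt{2/n_1}.
\]
Let $\xi_k$ be a maximizer in \eqref{K-formula} for $K_{V_k}(t_k)$ which is a
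function of $V_k$, and hence of $(\Pi_k,\omega)$. For $U_k=\min(V_k,V_1)$, it
follows that
\[
K_{U_k}(t_k)\ge\Eb[\xi_kV_k]-\Eb\big[\xi_k(V_k-V_1)_+\big]\ge c-\sqrt{2/n_1}.
\]
Lemma~\ref{l:chain} applies with $U=V_1$ and yields \eqref{eigen-bound}.

Every chain in $[\alpha,\beta]$ is a limit of chains $(n_k/n)$ in
$[\alpha,\beta]$ with $n_1\to\infty$. Thus
$\limsup_nc_n([\alpha,\beta])\le\gamma([\alpha,\beta])$, while
$c_n(J)\ge\gamma(J)$ by Theorem~\ref{t:main}(a). For $J=(0,1]$ and large $n$,
take $b=\lceil\ln n\rceil$, $n_k=b^{k+1}$, and $m=\lfloor\ln n/\ln b\rfloor-1$.
Then \eqref{eigen-bound} gives
\[
c_n((0,1])\le\frac1m+\frac{1+\sqrt2}b=(1+o(1))\frac{\ln\ln n}{\ln n}.
\]
The matching lower bound is Theorem~\ref{t:values}(b).
\end{proof}

Singular values and eigenvalues coincide on $\Sb^n_+$, and singular values form a
nonnegative risk-convex operator on the space of all $n\times n$ matrices. The
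theorem therefore holds for that operator as well.

\section{Application to Dominance Constraints}\label{s:appl}

We return to problem \eqref{problem} with $J=[\alpha,\beta]\subset(0,1]$, and
denote its feasible set by
\[
\Bb_F(Y)=\{x\in\Yc:F(x)\preceq_JY\}.
\]
One convex integrand provides a conservative approximation of this set for all
benchmarks at once.

\begin{theorem}
Suppose $F:\Yc\to\Lc_1$ is nonnegative and risk-convex. Let $\gamma$ be the
number \eqref{interval} and $W$ the weight of Lemma~\textup{\ref{l:weight}}. Then
the convex operator $\widehat F=F_W/\gamma$ satisfies
\begin{equation}\label{sets}
\Bb_F(\gamma Y)\subseteq\Bb_{\widehat F}(Y)\subseteq\Bb_F(Y)
\end{equation}
for every integrable benchmark $Y$. For every $c>\gamma$, there is a nonnegative
risk-convex $F$ on $[0,\infty)$ such that no convex operator $\widehat F$
satisfies \eqref{sets} for all $Y$ with $c$ in place of $\gamma$.
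\end{theorem}
\begin{proof}
By Theorem~\ref{t:main}(a), $F(x)\preceq_J\widehat F(x)\preceq_JF(x)/\gamma$,
which gives \eqref{sets}. Conversely, suppose \eqref{sets} holds with the
constant $c$. The benchmarks $Y=\widehat F(x)$ and $Y=F(x)/c$ show that
$cF(x)\preceq_Jc\widehat F(x)\preceq_JF(x)$ for all $x$. By
Theorem~\ref{t:main}(b), this is impossible for the stop-loss operator of a
Pareto loss of index $r<1-\gamma/c$.
\end{proof}

Thus a solution of \eqref{problem} with $\widehat F$ in place of $F$ is feasible
for the original problem. Its objective value is at least as good as that of any
decision feasible for the benchmark $\gamma Y$.

\section*{Conclusions}

Risk-convex operators describe strictly more models than convex operators do. For
nonnegative costs, the gap on a set of levels $J$ is measured exactly by the
number $\gamma(J)$. The Average Value-at-Risk at a suitable random level attains
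this bound, and stop-loss insurance shows that it cannot be improved. In the
dominance order, the existence theorem for subgradients gives way to the
criterion \eqref{criterion}. Even the existence of subgradients at every point
does not reduce the gap on an interval of levels, as the eigenvalue operator
shows. The constants $\gamma_0(J)$ and $c_n(J)$ are determined here only
asymptotically; their exact values remain open.

\end{document}
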